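\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\bar\rho}

\begin{document}

\title{Asymptotics for penalized quasi likelihood with estimated variance components in generalized additive mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study penalized quasi likelihood (PQL) in logistic and Poisson mixed models with a fixed number of Gaussian variance components. The design matrices need no cluster structure and may have any number of columns. Under boundedness conditions and one condition on the corresponding linear mixed model, every PQL estimator of the variance components in a fixed compact set is asymptotically normal and equivalent to the maximizer of the exact likelihood. For regular designs of effective dimension $d$, the condition is $n^{\nu}\le d\le n^{2/3-\nu}$ for some $\nu>0$, and the exponent $2/3$ cannot be improved. The result covers sparse crossed designs, and additive spline models with at least $n^\nu$ knots and no upper limit on their number. If $d\le n^{1/2-\nu}$ and the fixed effects are estimable at a polynomial rate, the usual PQL prediction intervals have the nominal asymptotic coverage. All probabilities are computed under the mixed model.
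\end{abstract}

\section{Introduction}

In a generalized additive mixed model (GAMM), the responses are independent given Gaussian random effects $u_1,\dots,u_D$, and their natural parameters form the vector
$$
\eta=X\beta+Z_1u_1+\cdots+Z_Du_D,\qquad u_j\sim N(0,\theta_jI).
$$
A term $Z_ju_j$ may be a penalized spline, a grouping factor or a spatial effect. For a spline, $1/\theta_j$ is the smoothing parameter (see Lin and Zhang (1999) and Ruppert et al. (2003)). With binary or count responses, the likelihood of $\theta=(\theta_1,\dots,\theta_D)$ is an integral over all the random effects, and in general it does not factorize.

The penalized quasi likelihood (PQL) method of Schall (1991) and Breslow and Clayton (1993) avoids this integral. It alternates between a penalized fit and a Gaussian restricted likelihood step on pseudo data. The method is simple and widely used, but it is biased for small clusters (Breslow and Lin (1995)). One would like to know for which designs PQL loses nothing against the exact likelihood, and when its standard errors can be trusted.

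For Gaussian responses, restricted likelihood has a limit theory for general designs (Jiang (1996)). For other responses, the limit theorems known to us rely on a particular design. Independent large clusters were treated by Nie (2007) and Jiang et al. (2022) for maximum likelihood, and by Ning et al. (2024) for PQL. For crossed factors, Jiang (2013) proved consistency of maximum likelihood, and Jiang (2025) obtained its limit distribution. The error of the Laplace approximation in growing dimension was studied by Shun and McCullagh (1995), Ogden (2021) and Katsevich (2023), and by Kauermann et al. (2009) for one spline with slowly increasing knots. Ogden (2017) gave conditions on the error in the score under which an approximate likelihood inherits the properties of the exact one.

Our starting point is Yoshida and Naito (2012). They give a normal limit for the PQL fit of an additive spline model of degree $p$, with $O(n^{1/(2p+3)})$ knots and prescribed variance components. Their Remark 7 mentions that the variances can be estimated from pseudo data, but the resulting estimator is not analyzed. Recent limit theorems for spline fits, such as those of Cattaneo et al. (2024) and Cho and Liu (2026), are also stated for nonrandom tuning.

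In this paper, we analyze the whole PQL procedure without imposing a structure on $Z_1,\dots,Z_D$. Apart from boundedness conditions, the design enters through two numbers computed in the linear mixed model with unit variances. They are the largest prediction variance $v_n$ and the smallest eigenvalue $\iota_n$ of the information for $\theta$. If
$$
1+nv_n^2\le n^{-\nu}\sqrt{\iota_n}\quad\text{for some }\nu>0,
$$
then PQL, the Laplace approximation and the exact likelihood give asymptotically equivalent and asymptotically normal estimators of $\theta$. This holds for all roots in a fixed compact set, and even if the exact likelihood uses the true $\beta$. To our knowledge, the limit law is new in this generality for each of the three methods. We also show that PQL has a nonvanishing standardized bias in an example where $nv_n^2$ and $\sqrt{\iota_n}$ have the same order.

Section 2 defines the model and the estimators, and Section 3 states the limit theorems. Section 4 verifies the condition for penalized splines and crossed factors. Section 5 discusses what remains open. All proofs are in the Appendix.

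\section{PQL estimator in a GAMM}

\subsection{Generalized additive mixed model}

Given $\eta$, let $y_1,\dots,y_n$ be independent with densities proportional to $\exp\{y_i\eta_i-c(\eta_i)\}$. We consider Bernoulli responses, $c(t)=\log(1+e^t)$, and Poisson responses, $c(t)=e^t$. The matrices $X$ and $Z_j$ are nonrandom, with $q_0$ and $q_j$ columns, and the vectors $u_j\sim N(0,\theta_jI)$ are independent. Put
$$
S=[X\ Z_1\ \cdots\ Z_D],\qquad b=(\beta^T\ u_1^T\ \cdots\ u_D^T)^T,\qquad \eta=Sb .
$$
Let $E_0,\dots,E_D$ be the coordinate projections on the blocks of $b$, and let $Q=\sum_{j\ge1}\theta_j^{-1}E_j$. Write $\Sigma_j=Z_jZ_j^T$, and $\Sigma_a=\sum_ja_j\Sigma_j$ for $a\in\R^D$. As functions of $(\eta,\theta)$, define
$$
W=\diag[c''(\eta_i)],\quad H=S^TWS+Q,\quad P=W-WSH^{-1}S^TW,\quad
\cI_{jk}(\eta,\theta)=\tfrac12\tr(P\Sigma_jP\Sigma_k).
$$
If the columns of $X_\perp$ are a basis of the orthogonal complement of the range of $X$, the usual mixed model identities are
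\begin{equation}\label{id}
P=X_\perp\{X_\perp^T(W^{-1}+\Sigma_\theta)X_\perp\}^{-1}X_\perp^T,\quad
S^TP=QH^{-1}S^TW,\quad S^TPS=Q-QH^{-1}Q .
\end{equation}

\subsection{The PQL equations}

For given $\theta$, the PQL fit $\hat b=\hat b(\theta)$ maximizes the strictly concave function
$$
\ell(b,\theta)=y^TSb-1^Tc(Sb)-\tfrac12b^TQb .
$$
A hat on any other quantity means evaluation at $\hat\eta=S\hat b(\theta)$. In particular, $\hat\cI(\theta)=\cI(\hat\eta,\theta)$. The pseudo data are $\hat z=\hat\eta+\hat W^{-1}\{y-c'(\hat\eta)\}$. A PQL estimator of $\theta$ is a root of their Gaussian restricted score,
\begin{equation}\label{UP}
U^{\rm P}_j(\theta)=\tfrac12\{\hat z^T\hat P\Sigma_j\hat P\hat z-\tr(\hat P\Sigma_j)\}
=\frac{|\hat u_j|^2+\tr(E_j\hat H^{-1})-q_j\theta_j}{2\theta_j^2},\qquad j=1,\dots,D.
\end{equation}
We also use the unobservable working score, which is built from the true $\eta$:
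$$
U^{\rm W}_j(\theta)=\tfrac12\{z^TP\Sigma_jPz-\tr(P\Sigma_j)\},\qquad z=\eta+W^{-1}\eps,\quad \eps=y-c'(\eta).
$$

\subsection{The exact and Laplace likelihoods}

With $k(\theta)=\prod_{j\ge1}\theta_j^{-q_j/2}$, define
$$
\cL^{\rm R}(\theta)=k(\theta)\int e^{\ell(b,\theta)}\,d\beta\,du,\qquad
\cL^{\rm O}(\theta)=k(\theta)\int e^{\ell(b,\theta)}\,du,\qquad
\cL^{\rm L}(\theta)=k(\theta)\frac{e^{\ell(\hat b,\theta)}}{(\det\hat H)^{1/2}} .
$$
The first is the exact restricted likelihood. The second is the exact likelihood of an oracle who knows $\beta$. The third is the Laplace approximation to the first. The gradients of their logarithms are denoted by $U^{\rm R}$, $U^{\rm O}$ and $U^{\rm L}$.

\section{Asymptotic theory}

Let $H_*$, $P_*$ and $\cI_*$ be the nonrandom matrices obtained by setting $W=I$ and $\theta=(1,\dots,1)$. In the corresponding linear mixed model, $H_*^{-1}$ is the covariance matrix of the prediction error for $b$. Let $\Pi$ be the orthogonal projection on the range of $X$, and put $S_0=S$ and $S_j=(I-\Pi)SE_j$ for $j\ge1$. Define
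$$
v_n=\max_{0\le j\le D}\ \max_{i\le n}\,(S_jH_*^{-1}S_j^T)_{ii},\qquad
\iota_n=\lambda_{\min}(\cI_*),\qquad
\omega_n=\frac{1+nv_n^2}{\sqrt{\iota_n}} .
$$
Thus $v_n$ bounds the prediction variance of the linear predictor and of each centered component.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item The numbers $D$ and $q_0\ge0$ are fixed, and $X$ has full column rank. The numbers $q_1,\dots,q_D$ are arbitrary.
\item For a constant $C$ and all $i,j$, we have $|(X\beta)_i|\le C$, $(\Sigma_j)_{ii}\le C$ and $\Pi_{ii}\le C/n$.
\item The true value $\theta_0$ is an interior point of a fixed cube $\Theta=[\theta_-,\theta_+]^D\subset(0,\infty)^D$.
\item For some $\nu>0$ and all large $n$, $\omega_n\le n^{-\nu}$.
\end{enumerate}

Call a design regular with effective dimension $d$ if $v_n$ has order $d/n$ and $\iota_n$ has order $d$. For such designs, Assumption 4 says that $n^{\nu'}\le d\le n^{2/3-\nu'}$ for some $\nu'>0$. All probabilities refer to the joint law of $(u,y)$ with $\beta$ fixed.

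The first theorem compares the scores on the whole of $\Theta$.

\begin{theorem}\label{score}
Under the Assumptions, for every $\tau>0$ the following holds with probability tending to one. For all $\theta\in\Theta$, the fit $\hat b(\theta)$ exists, $\cL^{\rm R}(\theta)$ is finite, and
$$
|U(\theta)-U^{\rm W}(\theta)|\le n^\tau(1+nv_n^2)\qquad\text{for }U=U^{\rm P},\,U^{\rm L},\,U^{\rm R},\,U^{\rm O}.
$$
\end{theorem}

The weights in $U^{\rm W}$ depend on the random effects, so the theory of linear mixed models does not give its distribution. Nevertheless, the standard errors computed from the pseudo data are correct.

\begin{theorem}\label{clt}
Under the Assumptions, for every $\tau>0$ the following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] Each of $U^{\rm P},U^{\rm L},U^{\rm R},U^{\rm O}$ has a root in $\Theta$. Every maximizer over $\Theta$ of $\cL^{\rm L}$, $\cL^{\rm R}$ or $\cL^{\rm O}$ is a root of the corresponding score.
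\item[(b)] With $\cI_0=\cI(\eta,\theta_0)$, every root $\hat\theta\in\Theta$ of any of these four scores satisfies
\begin{equation}\label{rep}
\bigl|\cI_0^{1/2}(\hat\theta-\theta_0)-\cI_0^{-1/2}U^{\rm W}(\theta_0)\bigr|\le n^\tau\omega_n .
\end{equation}
\end{enumerate}
Moreover, for any measurable choice of such a root,
\begin{equation}\label{lim}
\hat\cI(\hat\theta)^{1/2}(\hat\theta-\theta_0)\stackrel{d}{\longrightarrow}N_D(0,I).
\end{equation}
\end{theorem}

No search over a $D$-dimensional grid is needed to reach this accuracy.

\begin{corollary}\label{steps}
Under the Assumptions, start from any $\theta^{(0)}\in\Theta$ and put
$$
\theta^{(k+1)}=\theta^{(k)}+\hat\cI(\theta^{(k)})^{-1}U^{\rm P}(\theta^{(k)}).
$$
Fix $k\ge2+\lceil1/(2\nu)\rceil$ and $\tau>0$. With probability tending to one, the first $k$ iterates lie in $\Theta$ and $\theta^{(k)}$ satisfies (\ref{rep}). It also satisfies (\ref{lim}).
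\end{corollary}

We next consider the fit at the estimated variances. Let $v_n^X=\max_i(SE_0H_*^{-1}E_0S^T)_{ii}$, the largest variance of the estimated fixed part in the linear mixed model.

\begin{theorem}\label{fit}
Suppose that the Assumptions hold, that $nv_n^2\le n^{-\nu}$ and that $v_n^X\le n^{-\nu}$. Let $\hat\theta$ be as in Theorem \ref{clt}. Let $L=L_n$ be any nonrandom matrix with a fixed number $k$ of linearly independent columns. Then, with $\hat H$ evaluated at $\hat\theta$,
$$
(L^T\hat H^{-1}L)^{-1/2}L^T\{\hat b(\hat\theta)-b\}\stackrel{d}{\longrightarrow}N_k(0,I).
$$
\end{theorem}

Finally, Assumption 4 cannot be weakened to $\omega_n=O(1)$.

\begin{proposition}\label{sharp}
Let $q_0=0$ and $D=1$, and let $Z_1$ be the indicator matrix of $K$ groups of size $N$. Suppose that Assumption 3 holds and $K/N^2\to\lambda\in(0,\infty)$, so that $K$ has order $n^{2/3}$. Then $\omega_n\to\sqrt{2\lambda}$. A root $\hat\theta\in\Theta$ of $U^{\rm P}$ exists with probability tending to one, and
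$$
\hat\cI(\hat\theta)^{1/2}(\hat\theta-\theta_0)\stackrel{d}{\longrightarrow}N\bigl(-c_0\sqrt{\lambda/2}\;e^{\theta_0/2},\,1\bigr),
$$
where $c_0=1$ for Poisson responses and $c_0=2$ for Bernoulli responses.
\end{proposition}

\noindent{\bf Remark 1}\ A bias of order $1/N$ is familiar for clustered data. Proposition \ref{sharp} computes it in order to locate the boundary. Theorem \ref{clt} shows that no regular design, however its terms overlap, has a smaller critical exponent than this one-way layout. The same exponent occurs for $M$-estimation with many fixed coefficients (Portnoy (1985), Mammen (1989)).

\medskip
\noindent{\bf Remark 2}\ Gaussian approximation of a $d$-dimensional posterior in total variation generally needs $d^2/n\to0$ (Katsevich (2023)). Theorems \ref{score} and \ref{clt} go beyond this range. The exact score involves only two posterior moments, and we evaluate them by integration by parts.

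\medskip
\noindent{\bf Remark 3}\ The information $\cI_0$ is random, and we do not assume that any normalization of it converges. This is why (\ref{lim}) is studentized.

\section{Applications}

Here the covariates are sampled independently of the random effects, $\beta$ is fixed, and Assumption 3 holds. The conclusions are valid conditionally on a set of designs whose probability tends to one, and hence also unconditionally.

\subsection{Penalized splines}

Let $x_1,\dots,x_n$ be independent, with a common density on $[0,1]^D$ that is bounded above and away from zero. For a fixed degree $p\ge0$, let $\eta_i=\beta_0+\sum_jf_j(x_{ij})$, where
$$
f_j(x)=\sum_{l=1}^p\beta_{jl}x^l+K_j^{-1/2}\sum_{k=1}^{K_j-1}u_{jk}\,(x-k/K_j)_+^p .
$$
This is the truncated power model in Section 4 of Yoshida and Naito (2012), with one intercept and $\sigma_j^2=\theta_j/K_j$. The scaling keeps the random curves bounded in probability as knots are added.

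\begin{corollary}\label{spline}
Suppose that $\min_jK_j\ge n^\nu$ for some $\nu>0$. Then the conclusions of Theorems \ref{score} and \ref{clt} hold. If $p\ge1$, so does that of Theorem \ref{fit}. In that case, write $f_j(x)-\int_0^1f_j=l^Tb$ for a point $x\in[0,1]$. The interval
$$
l^T\hat b(\hat\theta)\pm z_{\alpha/2}\,(l^T\hat H^{-1}l)^{1/2},
$$
with $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, contains $l^Tb$ with probability tending to $1-\alpha$.
\end{corollary}

The number of knots may exceed $n$, so each random coefficient may be supported by less than one binary observation. PQL is still equivalent to the exact likelihood.

\subsection{Crossed factors}

Let $\eta_i=\beta_0+x_i^T\beta_1+\sum_ju_{j,k_{ij}}$, where factor $j$ has $K_j$ levels and the vectors $(x_i,k_{i1},\dots,k_{iD})$ are independent and identically distributed. Suppose that all cell probabilities are within fixed factors of $1/(K_1\cdots K_D)$. Suppose also that $x_i$ is bounded, with conditional covariance given the levels bounded below by a fixed positive definite matrix.

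\begin{corollary}\label{crossed}
Let every $K_j$ have order $K$. If $n^\nu\le K\le n^{2/3-\nu}$ for some $\nu>0$, the conclusions of Theorems \ref{score} and \ref{clt} hold. If also $K\le n^{1/2-\nu}$, so does that of Theorem \ref{fit}.
\end{corollary}

Any fixed number of factors is allowed. When $K/\sqrt n\to\infty$, almost all cells of every two-way table are empty.

\section{Discussion}

We have given one computable condition under which PQL estimates variance components as well as the exact likelihood does. It is sharp in its exponent, though we have not determined whether the factor $n^{-\nu}$ can be replaced by $o(1)$. Since it uses a largest variance and a smallest eigenvalue, it may be conservative for very unbalanced designs.

The results assume that the mixed model generates the data. They therefore differ from Theorem 3 of Yoshida and Naito (2012), where the curves are fixed, and the coverage in Corollary \ref{spline} is an average over random curves. Roots outside $\Theta$, zero variance components and growing $D$ are not covered.

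Beyond $d=n^{2/3}$, the Laplace and exact estimators may remain centered although PQL does not. Finding their own thresholds for general designs would be a natural next step.

\section*{Appendix}

We write $|\cdot|$ and $|\cdot|_s$ for the Euclidean and $\ell^s$ norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. The relation $a\lesssim a'$ means $|a|\le Ce^{C|\eta|_\infty}a'$. An event is \emph{overwhelming} if its complement has probability $O(n^{-s})$ for every $s$. We write $a\prec a'$, or $a=O_\prec(a')$, if $|a|\le n^\tau a'$ is overwhelming for every $\tau>0$. By Assumption 2 and the Gaussian tail bound, $e^{C|\eta|_\infty}\prec1$. All bounds are uniform over true values in $\Theta$.

After a rotation of $u_j$, only $n$ of its coordinates enter $\eta$, and at most $k$ others enter $L^Tb$. The remaining coordinates affect none of the scores or fits. So we assume $q=q_1+\cdots+q_D\le Cn$.

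This has two consequences for the variables in Lemmas \ref{forms} and \ref{quad}. First, all their $L^s$ norms are $O(n^C)$ and their stated bounds exceed $n^{-C}$. For them, $a\prec a'$ is therefore equivalent to $\|a\|_{L^s}=O(n^\tau a')$ for all $s,\tau$. Second, in our applications they are Lipschitz in $\theta$ with constant $O_\prec(n^C)$. A union bound over a polynomial grid then makes the bounds simultaneous in $\theta\in\Theta$.

Drop the index $n$ and put $\rho=nv^2$, $\rb=1+\rho$ and $\kappa=(v\rb)^{1/2}$. By (\ref{id}),
$$
2(\cI_*)_{jj}\le\tr(P_*\Sigma_j)\le\tr(SH_*^{-1}S^T)\le nv .
$$
Hence
\begin{equation}\label{sizes}
1\le\iota\le nv,\qquad \kappa\sqrt{nv}\le\rb,\qquad \kappa\le\omega\le n^{-\nu}.
\end{equation}

Let $J=H_*^{-1/2}$ and define
$$
Y=SJ,\qquad Y_j=SE_jJ,\qquad \tilde E_j=JE_jJ,\qquad G=(Y^TWY+JQJ)^{-1},\qquad V=YGY^T .
$$
Then $H^{-1}=JGJ$. Since $Y^TY+\sum_{j\ge1}\tilde E_j=I$, we have $\|Y\|\le1$, $\|\tilde E_j\|\le1$ and $\|G^{\pm1}\|\lesssim1$. The rows of $Y$ have norm at most $\sqrt v$, so
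\begin{equation}\label{Y}
|Yf|_\infty\le v^{1/2}|f|,\qquad |Yf|_4\le v^{1/4}|f| .
\end{equation}
Write the random part of $b$ as $\sum_{j\ge1}E_jb=T\xi$, where $\xi\sim N_q(0,I)$ and $u_j=\theta_{0j}^{1/2}\xi_j$. Put $\Gamma=ST$, $R_j=JE_jT$ and $R=\sum_j\theta_j^{-1}R_j$. Then
\begin{equation}\label{cov}
\eta=X\beta+\Gamma\xi,\qquad JE_jb=R_j\xi,\qquad \|R_j\|\le C,\qquad \Gamma R_j^T=\theta_{0j}Y_j .
\end{equation}
When $\beta$ is known, the role of $G$ is played by
\begin{equation}\label{G0}
G^\circ=G-GO(O^TGO)^{-1}O^TG ,
\end{equation}
where the columns of $O$ are an orthonormal basis of the range of $JE_0$. This is the inverse of the compression of $G^{-1}$ to the orthogonal complement of that range.

A \emph{multiplier} is a vector $\phi=(\phi_i(\eta_i))_{i\le n}$ with $|\phi_i^{(m)}(t)|\le C_me^{C_m|t|}$ for all $m\ge0$. A matrix $B(\eta)$ is \emph{admissible} if it is obtained by a bounded number of sums and products from $G$, $G^\circ$, matrices $Y^T\diag(\phi)Y$, and nonrandom matrices of bounded norm. Let $\partial_h$ be the derivative with respect to $\eta$ in the direction $h$. Since $\partial_hG=-GY^T\diag(c'''\circ h)YG$, and likewise for $G^\circ$, an admissible matrix satisfies $\|B\|\lesssim1$ and
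\begin{equation}\label{dB}
\partial_hB=\sum B_1Y^T\diag(\phi\circ h)YB_2 .
\end{equation}
The sum has a bounded number of terms, with $B_1,B_2$ admissible. A \emph{noise vector} is a sum of a bounded number of vectors $YBR_j\xi$ and $YBY^T\eps$ with $B$ admissible.

We use three standard tools.

\smallskip
\noindent(T1) For a smooth vector field or symmetric matrix field $F(\xi)$, respectively, put
$$
\delta_1(F)=\xi^TF-\dv F,\qquad
\delta_2(F)=\xi^TF\xi-\tr F-2\delta_1(\dv F)-\dv\dv F .
$$
These are the first two Gaussian divergences. Meyer's inequalities (Nourdin and Peccati (2012), Section 2.5) state that, for $1<s<\infty$ and $m=1,2$,
$$
\|\delta_m(F)\|_{L^s}\le C_s\sum_{l\le m}\bigl\|\,\|\nabla^lF\|_F\bigr\|_{L^s},
$$
with $C_s$ independent of the dimension. The squared norm $\|\nabla^lF\|_F^2$ is the mean square derivative of $F$ in $l$ independent standard Gaussian directions. Such a direction $\xi'$ moves $\eta$ by $h=\Gamma\xi'$, and $\E|h|_\infty^2\le C\log n$. Also $\dv F=\E_{\xi'}[\xi'^T\nabla_{\xi'}F]$ for a vector field. Divergences were used for quadratic forms with random weights by Nourdin and Nualart (2010).

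\smallskip
\noindent(T2) Given $\xi$, the $\eps_i$ are independent and centered, with every moment $\lesssim1$. By Whittle (1960), $f^T\eps$ and $\eps^TA\eps-\tr(AW)$ have conditional $L^s$ norms $\lesssim|f|$ and $\lesssim\|A\|_F$. For a function $F$ of independent variables and $s\ge2$,
$$
\|F-\E F\|_{L^s}\le C_s\Bigl\|\Bigl\{\sum_l(F-F^{(l)})^2\Bigr\}^{1/2}\Bigr\|_{L^s},
$$
where $F^{(l)}$ has the $l$th variable resampled (Boucheron et al. (2005)).

\smallskip
\noindent(T3) Let $\Omega$ be positive definite of fixed size, and let $-t\Omega\le\dot\Omega\le t\Omega$. In an eigenbasis of $\Omega$, the derivative of $\Omega^{1/2}$ in the direction $\dot\Omega$, multiplied on the right by $\Omega^{-1/2}$, has entries $\dot\Omega_{kl}/\{(\lambda_k^{1/2}+\lambda_l^{1/2})\lambda_l^{1/2}\}$. These are at most $t$ in absolute value. Integrating along a segment shows that $(1-t)\Omega\le\Omega'\le(1+t)\Omega$ and $t\le1/2$ imply $\|\Omega'^{1/2}\Omega^{-1/2}-I\|\le Ct$.

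\smallskip
Four lemmas precede the proofs of the theorems.

\begin{lemma}\label{mat}
Let $A=YBY^T$, $A'=YB'Y^T$, $\Lambda=Y_jB'Y^T$ and $\Lambda'=Y_kB''Y^T$, where $B,B',B''$ have norms $\lesssim1$. Then $|A_{il}|\lesssim v$, the rows and columns of $A$ have norms $\lesssim\sqrt v$, and $\|A\circ A'\|\lesssim v$. Moreover,
\begin{enumerate}
\item[(a)] the vector $\diag\Lambda$ satisfies $|\diag\Lambda|\lesssim\rb^{1/2}$;
\item[(b)] $\sum_{i,l}f_iA_{il}\Lambda_{li}f'_l\lesssim(v|f|+|f|_\infty)|f'|$;
\item[(c)] $\sum_{i,l}f_iA_{il}\Lambda_{li}\Lambda'_{il}f'_l\lesssim\rb\,|f|_\infty|f'|_\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{forms}
Let $B$ be admissible, $A=YBY^T$, $\phi$ a multiplier, and $g,g',g''$ noise vectors.
\begin{enumerate}
\item[(a)] For a nonrandom unit vector $a$, both $a^TBR_j\xi$ and $a^TBY^T\eps$ are $O_\prec(\rb^{1/2})$. Also $|g|_\infty\prec\kappa$, $|g|_4\prec\rho^{1/4}$ and $|g|\prec\sqrt{nv}$.
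\item[(b)] $\sum_i\phi_iA_{ii}g_i\prec\rb$.
\item[(c)] $\sum_i\phi_ig_ig'_ig''_i\prec\rb$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{quad}
Let $\Xi(\theta)=U^{\rm W}(\theta)-\cI(\eta,\theta)(\theta_0-\theta)$. Uniformly on $\Theta$, $|\cI_*^{-1/2}\Xi|\prec1$ and $|\cI_*^{-1/2}\partial\Xi/\partial\theta_k|\prec1$.
\end{lemma}

\begin{lemma}\label{mode}
Let $\chi=Y^T\eps-R\xi$ and $e_1=G\chi$. On an overwhelming event, $\hat b(\theta)$ exists for all $\theta\in\Theta$. Uniformly on $\Theta$, the vector $e=J^{-1}(\hat b-b)$ satisfies
$$
e=e_1+e_2,\qquad |e_2|\prec\rho^{1/2},\qquad |Ye|_\infty\prec\kappa,\qquad |Ye|_4\prec\rho^{1/4}.
$$
\end{lemma}

\subsection*{Proof of Lemma \ref{mat}}

Schur's inequality bounds $\|A\circ(M_1M_2^T)\|$ by $\|A\|$ times the largest row norms of $M_1$ and $M_2$. The claims on $A$ follow from this and the row bound for $Y$.

By Assumption 2, $\Pi=n^{-1}\sum_{m\le q_0}\tilde x_m\tilde x_m^T$ with $|\tilde x_m|=\sqrt n$ and $|\tilde x_m|_\infty\le C$. Also $\|Y_j\|^2\le\tr\Sigma_j\le Cn$. Therefore
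$$
\Lambda=\bar\Lambda+\sum_{m\le q_0}\tilde x_m\zeta_m^T,\qquad \bar\Lambda=(I-\Pi)\Lambda,\qquad |\zeta_m|\lesssim1 .
$$
The rows of $(I-\Pi)Y_j$ have norm at most $\sqrt v$. Hence $|\bar\Lambda_{il}|\lesssim v$, $\|\bar\Lambda\|_F\lesssim\sqrt{nv}$, and both $A\circ\bar\Lambda$ and $A\circ\bar\Lambda^T$ have norm $\lesssim v$. This gives (a). It also gives (b), because a rank one term contributes $(f\circ\zeta_m)^TA(\tilde x_m\circ f')$.

For (c), let $|f|_\infty,|f'|_\infty\le1$. By (b), a rank one term of $\Lambda'$ contributes $\lesssim v\sqrt n+1$. The pair $\bar\Lambda,\bar\Lambda'$ contributes $\lesssim v\|\bar\Lambda\|_F\|\bar\Lambda'\|_F\lesssim\rho$. What remains is a sum of terms $(f\circ\zeta_m)^T(A\circ\bar\Lambda')(\tilde x_m\circ f')\lesssim v\sqrt n$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{forms}}

(a) The terms in $\eps$ are covered by (T2). For $F=R_j^TB^Ta$, (T1) gives $\delta_1(F)\prec1$. Apply (\ref{dB}) to $B^T$ and use (\ref{cov}). This gives $\dv F=a^Tf$, where
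$$
f=\theta_{0j}\sum B_2^TY^T\{\phi\circ\diag(Y_jB_1Y^T)\}.
$$
The vector $f$ does not depend on $a$, and $|f|\lesssim\rb^{1/2}$ by Lemma \ref{mat}(a). This proves the first claim. Taking $a$ along the rows of $Y$ shows that the entries of $YBR_j\xi-Yf$ are $O_\prec(\sqrt v)$. By (\ref{Y}), $|Yf|_\infty\lesssim\kappa$. If $\rho\le1$, this gives $|Yf|_4\lesssim\rho^{1/4}$. If $\rho>1$, then $|Yf|_4\lesssim v^{1/4}\rho^{1/2}\le\rho^{1/4}$. Finally, $|g|\le n^{1/4}|g|_4$.

\smallskip
(b) and (c), \emph{Gaussian terms.} Let $g=YB_0R_j\xi$, $g'=YB'\psi'$ and $g''=YB''\psi''$. We consider two cases. In the first, $\psi'=\psi''=\psi$ is a standard Gaussian vector independent of $\xi$, and we apply (T1) conditionally on $\psi$. The bounds in (a) clearly hold for vectors $YB\psi$. In the second case, $\psi'=R_k\xi$ and $\psi''=R_m\xi$.

In both cases $\sum_i\phi_ig_ig_i'g_i''=\delta_1(F)+\dv F$, where
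$$
F=R_j^TB_0^TY^T(\phi\circ g'\circ g''),\qquad |F|\lesssim|g'|_4|g''|_4\prec\rho^{1/2}.
$$
By (\ref{dB}), the derivative of $g'$ in a direction $\xi'$ is a sum of terms $A_1(\phi'\circ h\circ g''')$. Here $h=\Gamma\xi'$, $A_1=YB_1Y^T$, $\phi'$ is a multiplier, and $g'''$ has the same form as $g'$. In the second case there is also the explicit term $YB'R_k\xi'$. Thus $\|\nabla g'\|_F\prec\sqrt{nv}$, and the same holds for $g''$. Consequently
$$
\|\nabla F\|_F\prec\rho^{1/2}+\kappa\sqrt{nv}\le2\rb ,
$$
and $\delta_1(F)\prec\rb$.

By (\ref{cov}), $\dv F$ is a sum of terms of four kinds, up to bounded factors and an exchange of $g'$ and $g''$.
\begin{itemize}
\item Differentiating $B_0$ gives $(\phi'\circ\diag\Lambda)^TA_1(\phi\circ g'\circ g'')$. This is $O_\prec(\rb)$ by Lemma \ref{mat}(a).
\item Differentiating $\phi$ gives $\sum_i\Lambda_{ii}\phi'_ig'_ig''_i$, which has the same bound.
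\item Differentiating $B'$ gives $\sum_{i,l}\phi_ig''_i(A_1)_{il}\Lambda_{li}\phi'_lg'''_l$. By Lemma \ref{mat}(b), this is $\prec(v\sqrt{nv}+\kappa)\sqrt{nv}\le2\rb$.
\item The explicit term gives $\sum_i\phi_i(YB'R_kR_j^TB_0^TY^T)_{ii}\,g''_i$.
\end{itemize}
In the first case the last kind is absent, so the cubic sum is $O_\prec(\rb)$. Since $A_{ii}=\E_\psi[(YB\psi)_i(Y\psi)_i]$, Jensen's inequality proves (b) for $g=YB_0R_j\xi$. This in turn bounds the last kind of term. Hence (c) holds when none of the three vectors involves $\eps$.

\smallskip
\emph{Terms in $\eps$.} In (b), these are $\prec|\diag A|\lesssim\rho^{1/2}$ by (T2). For (c), write $g=\bar g+A_1\eps$, $g'=\bar g'+A_2\eps$ and $g''=\bar g''+A_3\eps$, where the barred vectors depend only on $\xi$. Given $\xi$, the sum is a cubic polynomial $F$ in $\eps$. By (a) and Lemma \ref{mat},
$$
|\nabla_\eps F|\prec\rho^{1/2},\qquad \partial^2F/\partial\eps_l^2\prec\kappa v,\qquad \partial^3F/\partial\eps_l^3\lesssim v^2 .
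$$
Since $|\eps|_\infty\prec1$, Taylor's formula and the resampling inequality in (T2) give $F-\E[F|\xi]\prec\rho^{1/2}$. The conditional mean consists of the cubic sum of the barred vectors, three sums such as $\sum_i\phi_i(A_2WA_3^T)_{ii}\bar g_i$, and
$$
\sum_{i,l}\phi_i(A_1)_{il}(A_2)_{il}(A_3)_{il}\,c'''(\eta_l)\lesssim nv^2 .
$$
The first four terms were bounded above. \hfill$\Box$

\subsection*{Proof of Lemma \ref{quad}}

We first bound a Gaussian quadratic form. Let $F(\eta)$ be symmetric and equal to a constant matrix plus a bounded number of terms $R_j^TBR_k$ with $B$ admissible. Suppose that $F$ and its first two derivatives in directions with $|h|_\infty\le1$ have Frobenius norm $\lesssim\alpha$. We claim that
\begin{equation}\label{gq}
\xi^TF\xi-\tr F\prec\alpha+\rb .
\end{equation}
By (T1), $\delta_2(F)\prec\alpha$. By (\ref{cov}) and (\ref{dB}), $\dv F$ is a sum of vectors $\theta_{0j}R_k^TB_2^TY^T(\phi\circ\diag\Lambda)$. By Lemma \ref{mat}(a), these vectors and their derivatives in directions with $|h|_\infty\le1$ have norm $\lesssim\rb^{1/2}$. So $\delta_1(\dv F)\prec\rb^{1/2}$.

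Next, $\dv\dv F=\E[\xi'^T(\partial_{\Gamma\xi'}\partial_{\Gamma\xi''}F)\xi'']$, where the expectation is over independent standard Gaussian $\xi',\xi''$. Two applications of (\ref{dB}) express it through sums of the forms
$$
\sum_i\phi_i\Lambda_{ii}\Lambda'_{ii},\qquad
\sum_{i,l}\phi_i\Lambda_{ii}A_{il}\Lambda'_{ll}\phi'_l,\qquad
\sum_{i,l}\phi_iA_{il}\Lambda_{li}\Lambda'_{il}\phi'_l .
$$
Each is $\lesssim\rb$ by Lemma \ref{mat}. This proves (\ref{gq}).

Now fix a unit vector $a\in\R^D$ and put $\alpha=|\cI_*^{1/2}a|$ and $M=P\Sigma_aP$. Note that $\alpha\ge\sqrt\iota\ge\rb$. From $PX=0$ and $P(W^{-1}+\Sigma_\theta)P=P$ we obtain
\begin{equation}\label{Xi}
2a^T\Xi=\{\xi^T\Gamma^TM\Gamma\xi-\tr(\Gamma^TM\Gamma)\}+2\eps^TW^{-1}M\Gamma\xi+\{\eps^TW^{-1}MW^{-1}\eps-\tr(MW^{-1})\}.
\end{equation}
Choose $X_\perp$ so that $X_\perp^T(I+\sum_j\Sigma_j)X_\perp=I$. Then $P=X_\perp\tilde PX_\perp^T$, where $\tilde P$ and its derivatives in $\theta$ and in directions with $|h|_\infty\le1$ have norms $\lesssim1$. Also
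$$
\|X_\perp\|\le1,\qquad \|\Gamma^TX_\perp\|\le C,\qquad \|X_\perp^T\Sigma_aX_\perp\|_F^2=2\alpha^2 .
$$
Hence $M$, $M\Gamma$, $\Gamma^TM\Gamma$ and these derivatives of them have Frobenius norms $\lesssim\alpha$. By (\ref{id}),
\begin{align*}
\theta_j^2\,\Gamma^TP\Sigma_jP\Gamma&=T^TE_jT-R_j^TGR-R^TGR_j+R^TG\tilde E_jGR,\\
\theta_j^2\,P\Sigma_jP\Gamma&=WYG(R_j-\tilde E_jGR).
\end{align*}
So (\ref{gq}) applies to $\Gamma^TM\Gamma$, and the first term of (\ref{Xi}) is $O_\prec(\alpha)$. It also applies to $\Gamma^TM^2\Gamma$ with $\alpha^2$ in place of $\alpha$, and gives $|M\Gamma\xi|\prec\alpha$. The other two terms of (\ref{Xi}) are then $O_\prec(\alpha)$ by (T2).

Since $\partial G/\partial\theta_k=\theta_k^{-2}G\tilde E_kG$ is admissible, the same argument works with $\partial M/\partial\theta_k$ in place of $M$. Letting $a$ run through an eigenbasis of $\cI_*$ proves the lemma. \hfill$\Box$

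\subsection*{Proof of Lemma \ref{mode}}

Put $r_i(t)=c'(\eta_i+t)-c'(\eta_i)-c''(\eta_i)t$. The stationarity equation for $\ell$ is
\begin{equation}\label{e2}
e_2=-GY^Tr(Ye_1+Ye_2).
\end{equation}
Fix $0<\tau<\nu/2$ and consider the ball $|e_2|\le n^\tau\rho^{1/2}$. By (\ref{sizes}) and (\ref{Y}), on this ball $|Ye_2|_\infty\le n^\tau\kappa$ and $|Ye_2|_4\le\rho^{1/4}$. The vector $Ye_1$ is a noise vector. By Lemma \ref{forms}(a), on an overwhelming event we have $|Ye_1+Ye_2|_\infty\le1$ throughout the ball. The right side of (\ref{e2}) then has norm $\lesssim|Ye_1+Ye_2|_4^2\prec\rho^{1/2}$. So it maps the ball into itself, and Brouwer's theorem gives a solution. By strict concavity, this solution gives the maximizer. The bounds follow because $\tau$ is arbitrary. \hfill$\Box$

\subsection*{Proof of Theorem \ref{score}}

By the implicit function theorem, $\hat b$ is smooth in $\theta$. Fix $j$ and put $s=R_j\xi+\tilde E_je_1$ and $g=YGs$. Then $g$ is a noise vector. Let $\Delta$ be the vector of diagonal entries of $\hat W-W$, so that
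\begin{equation}\label{res}
\hat G-G=-\hat GY^T\diag(\Delta)YG,\qquad |\Delta|_4\prec\rho^{1/4},\qquad |\Delta|\prec\sqrt{nv}.
\end{equation}

\emph{Step 1: PQL.} By (\ref{id}),
\begin{equation}\label{UW}
2\theta_j^2U_j^{\rm W}=|E_j(b+Je_1)|^2+\tr(\tilde E_jG)-q_j\theta_j .
\end{equation}
Subtract this from (\ref{UP}) and use (\ref{e2}):
$$
2\theta_j^2(U_j^{\rm P}-U_j^{\rm W})=-2g^Tr(Ye)+e_2^T\tilde E_je_2+\tr\{\tilde E_j(\hat G-G)\}.
$$
The middle term is $O_\prec(\rho)$. By Taylor's formula and H\"older's inequality,
$$
2g^Tr(Ye)-\sum_ic'''(\eta_i)g_i(Ye_1)_i^2\lesssim|g|_4|Ye|_4^3+|g|_4|Ye_2|\,|Ye+Ye_1|_4\prec\rho .
$$
The cubic sum is $O_\prec(\rb)$ by Lemma \ref{forms}(c).

With $A=YG\tilde E_jGY^T$, two uses of (\ref{res}) show that the trace equals
$$
-\sum_iA_{ii}\Delta_i+\Delta^T(A\circ\hat V)\Delta .
$$
The second part is $\lesssim v|\Delta|^2\prec\rho$. Replacing $\Delta_i$ by $c'''(\eta_i)(Ye_1)_i$ in the first part costs $\lesssim v\sqrt n|Ye_2|+v|Ye|^2\prec\rho$. The resulting sum is $O_\prec(\rb)$ by Lemma \ref{forms}(b). Thus $U^{\rm P}-U^{\rm W}\prec\rb$.

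\smallskip
\emph{Step 2: Laplace.} Put $\hat s=JE_j\hat b=s+\tilde E_je_2$ and $\hat g=Y\hat G\hat s$. Then $\partial\hat\eta/\partial\theta_j=\theta_j^{-2}\hat g$, and differentiation of $\log\cL^{\rm L}$ gives
$$
2\theta_j^2(U_j^{\rm L}-U_j^{\rm P})=-\Upsilon,\qquad \Upsilon=\sum_i\hat g_i\,c'''(\hat\eta_i)\hat V_{ii}.
$$
By (\ref{res}), $\hat g-g=Yf$ with $f=\hat G\{\tilde E_je_2-Y^T(\Delta\circ g)\}$, and $|f|\prec\rho^{1/2}$. So $|\hat g|_\infty\prec\kappa$ and $|\hat g|_4\prec\rho^{1/4}$.

Remove the three hats in $\Upsilon$ one after another. The errors are
$$
\lesssim v\sqrt n|f|,\qquad \lesssim v|g||Ye|,\qquad \lesssim\|\hat V\circ V\|\,|g||\Delta| ,
$$
and each is $O_\prec(\rho)$. Lemma \ref{forms}(b) now gives $\Upsilon\prec\rb$.

\smallskip
\emph{Step 3: localization of the exact integral.} Let $\pi$ be the probability measure with density proportional to $e^{-\Phi(x)}$, where $\Phi(x)=\ell(\hat b,\theta)-\ell(\hat b+Jx,\theta)$. The function $\Phi$ is convex and has minimum $0$ at $x=0$. On an overwhelming event, its Hessian lies between $2I/n$ and $nI$ on the unit ball. Hence $\Phi(x)\ge|x|/n$ for $|x|\ge1$, and $\cL^{\rm R}$ is finite. Differentiating under the integral gives
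\begin{equation}\label{UR}
2\theta_j^2(U_j^{\rm R}-U_j^{\rm P})=2\hat s^T\E_\pi x+\tr\{\tilde E_j(\E_\pi xx^T-\hat G)\}.
\end{equation}

Fix a smooth compactly supported function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$. Define $\tilde r_i$ by $\tilde r_i(0)=0$ and $\tilde r_i'(t)=c''(\hat\eta_i+\sigma(t))-c''(\hat\eta_i)$. For all real $t$,
\begin{equation}\label{rt}
\tilde r_i(t)\lesssim t^2,\qquad \tilde r_i(t)-\tfrac12c'''(\hat\eta_i)t^2\lesssim|t|^3,\qquad \tilde r_i'(t)-c'''(\hat\eta_i)t\lesssim t^2 .
\end{equation}
Define $\tilde\Phi$ by $\tilde\Phi(0)=0$ and $\nabla\tilde\Phi(x)=\hat G^{-1}x+Y^T\tilde r(Yx)$. It equals $\Phi$ on $\{|Yx|_\infty\le1\}$. Its Hessian is positive definite everywhere, with inverse of norm $\lesssim1$. Let $\tilde\pi\propto e^{-\tilde\Phi}$ have expectation $\tilde\E$ and mean $m$. By concentration for strongly log-concave measures (Ledoux (2001)), each coordinate of $Y(x-m)$ is sub-Gaussian under $\tilde\pi$ with variance factor $\lesssim v$.

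The function $m'\mapsto\tilde\E\,\tilde\Phi(m'+x-m)$ is as strongly convex as $\tilde\Phi$. Its gradient vanishes at $m'=m$, because $\tilde\E\nabla\tilde\Phi=0$. Its gradient at $0$ is $Y^T\tilde\E\,\tilde r(Y(x-m))$, which has norm $\lesssim v\sqrt n$. Together with (\ref{Y}), this yields
\begin{equation}\label{mom}
|m|\lesssim\rho^{1/2},\qquad |Ym|_\infty\lesssim\kappa,\qquad \tilde\E|Yx|_4^4\lesssim\rho .
\end{equation}
Since $v\le n^{-2\nu}$, it follows that $\tilde\pi(|Yx|_\infty>1/2)\le e^{-n^\nu}$ on an overwhelming event.

By Pr\'ekopa (1973), $F(t)=\pi(|Yx|_\infty\le t)$ is log-concave. The ratio $F(1)/F(1/2)$ is the same for $\pi$ and $\tilde\pi$, so it is at most $1+2e^{-n^\nu}$. Hence $F(n^3)/F(1)\le1+O(n^3e^{-n^\nu})$.

Both $\Phi$ and $\tilde\Phi$ are at least $|x|/n$ outside the unit ball. The dimension is $O(n)$, and both normalizing constants exceed $e^{-Cn\log n}$. So the integral of $1+|x|^2$ over $\{|x|>n^3\}$ is at most $e^{-n}$ under either measure. The remaining set is contained in $\{|Yx|_\infty\le n^3\}$. Therefore the first two moments of $\pi$ and $\tilde\pi$ differ by less than any power of $1/n$. As $|\hat s|\prec n$, we may replace $\E_\pi$ by $\tilde\E$ in (\ref{UR}).

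\smallskip
\emph{Step 4: the two moments.} Write $\tilde r=\tilde r(Yx)$, so that $x=\hat G(\nabla\tilde\Phi-Y^T\tilde r)$. Integration by parts gives
$$
\tilde\E[\nabla\tilde\Phi\nabla\tilde\Phi^T]=\hat G^{-1}+Y^T\diag(\tilde\E\tilde r')Y,\qquad
\tilde\E[\nabla\tilde\Phi\,\tilde r^T]=Y^T\diag(\tilde\E\tilde r').
$$
Consequently
$$
m=-\hat GY^T\tilde\E\tilde r,\qquad
\tilde\E xx^T-\hat G=\hat GY^T\{\tilde\E\tilde r\tilde r^T-\diag(\tilde\E\tilde r')\}Y\hat G .
$$
By (\ref{rt}) and (\ref{mom}), $\tilde\E|\tilde r|^2\lesssim\rho$ and $|\tilde\E\tilde r'|\lesssim\rho^{1/2}$. Hence, for every matrix $B$,
\begin{equation}\label{trB}
\tr\{B(\tilde\E xx^T-\hat G)\}\lesssim\|B\|\,(\rho+v\sqrt n\,\rho^{1/2})=2\|B\|\rho .
\end{equation}
This bounds the trace in (\ref{UR}). For the other term, (\ref{rt}) and H\"older's inequality give
$$
2\hat s^Tm=-2\hat g^T\tilde\E\tilde r=-\sum_i\hat g_ic'''(\hat\eta_i)\tilde\E(Yx)_i^2+O_\prec(\rho)=-\Upsilon+O_\prec(\rho).
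$$
The last equality is (\ref{trB}) with $B=Y^T\diag(\hat g\circ c'''(\hat\eta))Y$. By Step 2, $U^{\rm R}-U^{\rm P}\prec\rb$.

\smallskip
\emph{Step 5: known $\beta$.} Fixing $\beta$ restricts $e$ and $x$ to the orthogonal complement of the columns of $O$. Lemma \ref{mode} and Steps 1--4 hold on that subspace with $G^\circ$ in place of $G$. So $2\theta_j^2U_j^{\rm O}$ is within $O_\prec(\rb)$ of (\ref{UW}) computed with $G^\circ$, which is
$$
|u_j|^2+2(R_j\xi)^TG^\circ\chi+\chi^TG^\circ\tilde E_jG^\circ\chi+\tr(\tilde E_jG^\circ)-q_j\theta_j .
$$
By (\ref{G0}), replacing $G^\circ$ by $G$ changes the trace by $\lesssim1$. It changes the other terms by bilinear forms, with coefficients $\lesssim1$, in the $q_0$-vectors $O^TGR_j\xi$, $O^TG\chi$ and $O^TG\tilde E_jG^\circ\chi$. These vectors are $O_\prec(\rb^{1/2})$ by Lemma \ref{forms}(a).

We have shown that $\sup_\Theta|U-U^{\rm W}|\prec\rb$ for all four scores. \hfill$\Box$

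\subsection*{Proof of Theorem \ref{clt}}

Write $|a|_*=|\cI_*^{1/2}a|$. If $0\le P\le tP'$, then $\tr(P\Sigma_aP\Sigma_a)\le t^2\tr(P'\Sigma_aP'\Sigma_a)$. Since $\log c''$ is Lipschitz, (\ref{id}) gives
\begin{equation}\label{loew}
\cI(\eta',\theta')\le e^{C(|\eta-\eta'|_\infty+|\theta-\theta'|)}\,\cI(\eta,\theta).
\end{equation}
In the same way, $\cI(\eta,\theta)$ and $\cI_*$ bound each other up to factors $Ce^{C|\eta|_\infty}$. Let $U$ be any of the four scores. Theorem \ref{score}, Lemma \ref{quad} and the inequality $|a|\le\omega|a|_*$ yield, uniformly on $\Theta$,
\begin{align}
|\cI_*^{-1/2}\{U(\theta)+\cI(\eta,\theta)(\theta-\theta_0)\}|&\prec1,\label{glob}\\
|\cI_*^{-1/2}\{U(\theta)-U^{\rm W}(\theta_0)+\cI_0(\theta-\theta_0)\}|&\prec\omega(1+|\theta-\theta_0|_*^2).\label{loc}
\end{align}
For $0<\tau<\nu$ and large $n$, the ellipsoid $|\theta-\theta_0|_*\le n^\tau$ lies in the interior of $\Theta$. By (\ref{glob}), on an overwhelming event $(\theta-\theta_0)^TU(\theta)<0$ on its boundary and outside it. Brouwer's theorem gives a root inside, and no root or maximizer lies elsewhere. This proves (a), and (b) follows from (\ref{loc}).

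For the limit law we use a change of measure. The idea comes from the characterization of mixed normality among locally quadratic experiments (Jeganathan (1995), Le Cam and Yang (2000)). Here we integrate over the local parameter, so that no deterministic normalization is needed.

Put $\tau=\nu/10$, $\mathcal B=\{t:|t|_*\le n^\tau\}$, $\hat\cI_0=\hat\cI(\theta_0)$ and $\zeta=\hat\cI_0^{-1/2}U^{\rm O}(\theta_0)$. Let $\mathcal G$ be the event that $\hat b(\theta_0)$ exists, $n^{-\tau}\cI_*\le\hat\cI_0\le n^\tau\cI_*$, and
$$
\sup_{t\in\mathcal B}\Bigl|\log\frac{\cL^{\rm O}(\theta_0+t)}{\cL^{\rm O}(\theta_0)}-t^TU^{\rm O}(\theta_0)+\tfrac12t^T\hat\cI_0t\Bigr|\le n^{-\nu/2}.
$$
This event depends only on $y$. Suppose that the true value is any point of $\theta_0+\mathcal B$. Apply (\ref{loc}) around that value, integrate along segments, and use (\ref{loew}) and Lemma \ref{mode}. The supremum is then $O_\prec(n^{3\tau}\omega)$. So $\mathcal G$ is overwhelming, uniformly over these true values.

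Let $f\ge0$ be smooth and supported in a ball $\{|a|\le C_f\}$ of $\R^D$. Put $\Psi(A,t)=f(A^{1/2}t)\det A^{1/2}$. On $\mathcal G$ and for large $n$, $\Psi(\h\cI_0,\cdot)$ is supported in $\mathcal B$. Since $\cL^{\rm O}$ is the true likelihood, the substitution $a=\hat\cI_0^{1/2}t$ gives
\begin{equation}\label{com}
\int_{\mathcal B}\E_{\theta_0+t}[\Psi(\hat\cI_0,t);\mathcal G]\,dt
=(1+o(1))\int f(a)e^{-|a|^2/2}\,\E_{\theta_0}[e^{a^T\zeta};\mathcal G]\,da .
\end{equation}

To evaluate the left side, generate the random effects for all $t$ from the same $\xi$. The linear predictors for $\theta_0+t$ and $\theta_0$ then differ by $O_\prec(n^\tau\iota^{-1/2})$ in the maximum norm. Let $\cI_0$ be computed from the latter. By (\ref{loew}) and Lemma \ref{mode}, under $\theta_0+t$ the matrix $\hat\cI_0$ lies between $(1\pm n^{-\nu/2})\cI_0$ on an overwhelming event. On that event, (T3) gives
$$
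|\Psi(\hat\cI_0,t)-\Psi(\cI_0,t)|\le Cn^{-\nu/2}\det\cI_0^{1/2}\;1\{|\cI_0^{1/2}t|\le2C_f\},
$$
and the integral of this bound over $t$ tends to zero. The exceptional events are negligible, because $\mathcal B$ is bounded and $\|\cI(\cdot,\theta_0)\|\le Cn$ always. So the left side of (\ref{com}) equals
$$
\E\int_{\mathcal B}\Psi(\cI_0,t)\,dt+o(1)=\int f(a)\,da+o(1).
$$

By (\ref{com}) and Jensen's inequality, the convex functions $a\mapsto\E_{\theta_0}[e^{a^T\zeta};\mathcal G]$ are bounded on compact sets, uniformly in $n$. Hence $\zeta$ is tight, and these functions converge locally uniformly along any weakly convergent subsequence. Since $f$ is arbitrary, (\ref{com}) identifies the limit as $e^{|a|^2/2}$. Thus $\zeta\stackrel{d}{\to}N_D(0,I)$.

Finally, by (T3), (\ref{loew}) and Theorem \ref{score}, we have $\cI_0^{-1/2}U^{\rm W}(\theta_0)=\zeta+o_P(1)$ and $\hat\cI(\hat\theta)^{1/2}\cI_0^{-1/2}=I+o_P(1)$. Together with (\ref{rep}), this proves (\ref{lim}). \hfill$\Box$

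\subsection*{Proof of Corollary \ref{steps}}

By Lemma \ref{mode} and (\ref{loew}), $\hat\cI(\theta)$ lies between $(1\pm O_\prec(\kappa))\cI(\eta,\theta)$. So (\ref{glob}) gives, for $\theta^{(k)}\in\Theta$,
$$
|\theta^{(k+1)}-\theta_0|_*\prec1+\kappa|\theta^{(k)}-\theta_0|_* .
$$
This is the argument for scoring in linear covariance structures (Anderson (1973)). Initially $|\theta^{(0)}-\theta_0|_*\le C\sqrt{nv}$. By (\ref{sizes}), the later errors are $O_\prec(\rb)$ in this norm and $O_\prec(\omega)$ in the Euclidean norm, so the iterates stay in $\Theta$. Since $\rb\le\sqrt n$ and $\kappa\le n^{-\nu}$, the error is $O_\prec(1)$ after $1+\lceil1/(2\nu)\rceil$ steps. For every later step, (\ref{loc}) gives (\ref{rep}), and (\ref{lim}) follows as before. \hfill$\Box$

\subsection*{Proof of Theorem \ref{fit}}

All matrices below are evaluated at $\theta_0$ unless stated otherwise. Let $\Omega=L^TH^{-1}L$. By Lemma \ref{mode}, Theorem \ref{clt} and (T3), we may replace $L^T\hat H^{-1}L$ by $\Omega$. Let the columns of $O_L$ be an orthonormal basis of the range of $JL$. For a unit vector $\alpha\in\R^k$, put
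$$
a=JL\Omega^{-1/2}\alpha=O_L\gamma(\eta).
$$
Then $a^TGa=1$, $|\gamma|\lesssim1$, and $|\partial_h\gamma|\lesssim|h|_\infty$ by (T3). By Lemma \ref{forms}(a), the $\theta$-derivatives of $O_L^TG\chi$ are $O_\prec(1)$. Hence Lemma \ref{mode} gives
$$
\alpha^T\Omega^{-1/2}L^T\{\hat b(\hat\theta)-b\}=(YGa)^T\eps-\xi^TF+O_\prec(\rho^{1/2}+\iota^{-1/2}),\qquad F=R^TGa .
$$
At $\theta_0$ we have $RR^T=JQJ$. So the conditional variance of $(YGa)^T\eps$ given $\xi$ is $1-|F|^2$. The sum of the conditional third absolute moments of its terms is $\lesssim\sqrt v$. By Lyapunov's expansion of the conditional characteristic function, it suffices to show that
$$
\varphi(t)=\E\exp\{it\xi^TF+t^2|F|^2/2\}\longrightarrow1\qquad\text{for every real }t .
$$
Put $h=\Gamma F$. Gaussian integration by parts gives
$$
\varphi'(t)=\E\bigl[\{i\dv F-t\,\xi^T\partial_hF+it^2F^T\partial_hF\}\,e^{it\xi^TF+t^2|F|^2/2}\bigr].
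$$
We bound the three terms using
$$
\partial_hF=-R^TGY^T(c'''\circ h\circ YGa)+R^TGO_L\partial_h\gamma,\qquad
\Gamma R^T=Y-SE_0J=Y-\sum_{m\le q_0}\tilde x_mo_m^T .
$$
Here the $\tilde x_m$ are as in the proof of Lemma \ref{mat}, and $|o_m|^2\le v^X\le n^{-\nu}$. Since $v\le\rho\le n^{-\nu}$, we have $|\Gamma R^Tf|_\infty\le Cn^{-\nu/2}|f|$ for all $f$. Thus $|h|_\infty$ and $F^T\partial_hF$ are $\lesssim n^{-\nu/2}$. With $O_{L,l}$ the columns of $O_L$,
$$
\dv F=-\sum_i(\Gamma R^TGY^T)_{ii}\,c'''(\eta_i)(YGa)_i+\sum_{l\le k}\partial_{\Gamma R^TGO_{L,l}}\gamma_l\lesssim n^{-\nu/2},
$$
because $|\diag(\Gamma R^TGY^T)|\lesssim v\sqrt n+(v^X)^{1/2}$.

In $\xi^T\partial_hF$, the term containing $\partial_h\gamma$ is $O_\prec(n^{-\nu/2})$ by Lemma \ref{forms}(a). In the other term, write $h=YGa-\sum_m\tilde x_m(o_m^TGa)$. The part $YGa$ contributes $\lesssim|YGR\xi|_\infty\prec\kappa$. Each remaining part contributes
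$$
(o_m^TGa)\,\gamma^TO_L^TGY^T\diag(c'''\circ\tilde x_m)YGR\xi\prec n^{-\nu/2},
$$
again by Lemma \ref{forms}(a). These bounds also hold in $L^1$, and $|F|\le1$. So $\varphi'\to0$ locally uniformly. Since $\varphi(0)=1$, the Cram\'er--Wold device completes the proof. \hfill$\Box$

\subsection*{Proof of Proposition \ref{sharp}}

Here $v=1/(N+1)$ and $\iota=\frac12K\{N/(N+1)\}^2$, which gives the limit of $\omega$. For one group, let $u$ be its effect, $w=c''(u)$, and $\bar\eps$ its mean residual. Then $\bar\eps\prec N^{-1/2}$, and the fit solves $c'(\hat u)+\hat u/(N\theta)=c'(u)+\bar\eps$. Uniformly over the groups and over $\Theta$,
$$
\hat u=u+\frac{\bar\eps}{w}-\frac{c'''(u)\bar\eps^2}{2w^3}-\frac{u}{N\theta w}+O_\prec(N^{-3/2}).
$$
Equation (\ref{UP}) says that $\theta$ is the average over the groups of $\hat u^2+\{Nc''(\hat u)+1/\theta\}^{-1}$. The average of $2u\bar\eps/w$ is $O_P((KN)^{-1/2})=o_P(1/N)$. By the law of large numbers, the equation becomes
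$$
\theta=\frac1K\sum_{l=1}^Ku_l^2+\frac{B(\theta)+o_P(1)}{N},\qquad
B(\theta)=\E\Bigl[\frac2w-\frac{uc'''(u)}{w^2}-\frac{2u^2}{\theta w}\Bigr],
$$
uniformly on $\Theta$. So a root exists with probability tending to one, and all roots are consistent.

Gaussian integration by parts gives $B(\theta_0)=-\theta_0\,\E[(1/c'')''(u)]$. Since $1/c''(u)$ equals $e^{-u}$ or $2+2\cosh u$, this is $-c_0\theta_0e^{\theta_0/2}$. Finally, $\hat\cI(\hat\theta)=K(1+o_P(1))/(2\theta_0^2)$, and the central limit theorem for $\sum_lu_l^2$ gives the result. \hfill$\Box$

\subsection*{Proof of Corollaries \ref{spline} and \ref{crossed}}

In this proof, $\lesssim$ and $\gtrsim$ hide only constants. Write $\|b\|_H^2=b^TH_*b=|Sb|^2+|u|^2$. The largest value of $(l^Tb)^2/\|b\|_H^2$ is $l^TH_*^{-1}l$, which we use to bound $v$ and $v^X$. We need two further facts.

First, consider a space of functions of dimension $O(n)$ on which $\sup f^2\le K'\,\E f^2$, where $K'\log n=o(n)$. By the matrix Chernoff inequality (Tropp (2012)), with probability tending to one the empirical mean of $f^2$ is within a factor $2$ of $\E f^2$ on the whole space. Applied to the fixed effects, this verifies Assumptions 1 and 2 in both examples. In particular, $\Pi$ is bounded in the maximum norm.

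Second, suppose that for each $j$ there is a subspace of dimension $d$ such that $\|b\|_H^2\ge25|u_j|^2$ whenever $u_j$ lies in it. Then
\begin{equation}\label{iota}
\iota\ge d/(8D).
\end{equation}
To see this, let $M$ be the block of $H_*^{-1}$ belonging to $u$, so that $0\le M\le I$. Let $D_a=\diag[a_1I\ \cdots\ a_DI]$. By (\ref{id}),
$$
2a^T\cI_*a=\|(I-M)^{1/2}D_a(I-M)^{1/2}\|_F^2\ge\|(I-M)D_a(I-M)\|_F^2 .
$$
Choose $j$ with $|a_j|=|a|_\infty$. By the minimax principle, the $j$th diagonal block of $M$ has $d$ eigenvalues at most $1/25$. Let $\Pi_j$ project on the corresponding eigenvectors. Then $\|M\Pi_j\|\le1/5$, so $\Pi_j(I-M)D_a(I-M)\Pi_j$ is within $|a_j|/2$ of $a_j\Pi_j$ in operator norm. Its squared Frobenius norm is thus at least $a_j^2d/4$, which proves (\ref{iota}).

\smallskip
\emph{Splines.} Let $f=\beta_0+\sum_jf_j$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. Put $N_j=\min(K_j,\lceil n^{1/(2p+2)}\rceil)$, and divide the $j$th axis into $N_j$ equal cells. On each cell, let $\bar f_j$ continue the polynomial piece of $f_j$ at the left end of the cell.

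If $N_j=K_j$, then $\bar f_j=f_j$. Otherwise each cell contains at most $2K_j/N_j$ knots. On a cell we then have $|f_j-\bar f_j|\le\sqrt2N_j^{-p-1/2}|u_{j,\rm cell}|$, where $u_{j,\rm cell}$ collects the coefficients of these knots, and $nN_j^{-2p-2}\le1$.

Apply the first fact to additive piecewise polynomials on these cells. It shows in particular that each cell contains $O(n/N_j)$ observations. Hence both $n\|f_j-\bar f_j\|_2^2$ and its empirical version are $\lesssim|u_j|^2$. It follows that
$$
\|b\|_H^2\gtrsim n\|f\|_2^2+|u|^2,\qquad
\|f\|_2^2=\Bigl(\int f\Bigr)^2+\sum_j\Bigl\|f_j-\int f_j\Bigr\|_2^2 .
$$
Equivalence of norms for polynomials on one cell now gives $\sup|f_j-\int f_j|^2\lesssim(N_j/n)\|b\|_H^2$. The vector $(I-\Pi)Z_ju_j$ is $I-\Pi$ applied to the values of $f_j-\int f_j$. Therefore
$$
v\lesssim\max_jN_j/n,\qquad \rho\lesssim n^{-p/(p+1)} .
$$
On the first cell, $\bar f_j=\sum_l\beta_{jl}x^l$, so $\beta_{jl}^2\lesssim N_j^{2l+1}\|b\|_H^2/n$. Also $\beta_0=f(0)$. Hence $v^X\lesssim n^{-1/(2p+2)}$.

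To bound $\iota$, let $B=\lceil C_1K_jn^{-1/(2p+2)}\rceil$ and $h=B/K_j$. For $k$ in a block of $B$ consecutive indices, put $u_{j,k+lB}=(-1)^l\binom{p+1}{l}$ for $0\le l\le p+1$, and let the other coefficients vanish. The resulting function is $p!\,K_j^{-1/2}h^p$ times a sum of $B$ cardinal $B$-splines with knot spacing $h$. It is nonnegative, has integral $p!\,K_j^{-1/2}Bh^{p+1}$, and has support of length at most $(p+2)h$. Its squared $L^2$ norm is therefore $\gtrsim h^{2p+2}|u_j|^2$.

There are $\gtrsim N_j$ translates of this function with disjoint supports in $[0,1/2]$. Every function in their span vanishes on $[1/2,1]$. Its distance from the polynomials of degree $p$ is thus at least a constant times its norm. For $C_1$ large, (\ref{iota}) gives $\iota\gtrsim\min_jN_j$. This verifies Assumption 4 for all $p$, and the conditions of Theorem \ref{fit} for $p\ge1$.

\smallskip
\emph{Crossed factors.} Let $f$ be the linear predictor as a function of the covariates and levels, and let $\bar u_j$ be the average of the entries of $u_j$. The assumptions give
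$$
\E f^2\gtrsim|\beta_1|^2+\Bigl(\beta_0+\sum_j\bar u_j\Bigr)^2+K^{-1}\sum_j|u_j-\bar u_j1|^2 ,
$$
where the expectation is over the design. So $\sup f^2\lesssim K\,\E f^2$, and the first fact yields $\|b\|_H^2\gtrsim n\,\E f^2+|u|^2$. It follows that $v\lesssim K/n$ and $v^X\lesssim1/K$. Applying (\ref{iota}) to the subspaces $\{\bar u_j=0\}$ gives $\iota\gtrsim K$. Thus $\omega\lesssim K^{-1/2}+K^{3/2}/n$ and $\rho\lesssim K^2/n$, as required. \hfill$\Box$

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. {\it Ann. Statist.} {\bf 1}, 135--141.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. {\it Ann. Probab.} {\bf 33}, 514--560.
\item Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. {\it J. Amer. Statist. Assoc.} {\bf 88}, 9--25.
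\item Breslow, N. E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. {\it Biometrika} {\bf 82}, 81--91.
\item Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.
\item Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. {\it Econometric Theory} {\bf 11}, 818--887.
\item Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. {\it Ann. Statist.} {\bf 24}, 255--286.
\item Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. {\it Ann. Statist.} {\bf 41}, 177--195.
\item Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. {\it Ann. Statist.} {\bf 53}.
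\item Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. {\it J. R. Statist. Soc. B} {\bf 84}, 55--82.
\item Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. Preprint.
\item Kauermann, G., Krivobokova, T. and Fahrmeir, L. (2009). Some asymptotic results on generalized penalized spline smoothing. {\it J. R. Statist. Soc. B} {\bf 71}, 487--503.
\item Le Cam, L. and Yang, G. L. (2000). {\it Asymptotics in Statistics}, 2nd ed. Springer.
\item Ledoux, M. (2001). {\it The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Lin, X. and Zhang, D. (1999). Inference in generalized additive mixed models by using smoothing splines. {\it J. R. Statist. Soc. B} {\bf 61}, 381--400.
\item Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. {\it Ann. Statist.} {\bf 17}, 382--400.
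\item Nie, L. (2007). Convergence rate of MLE in generalized linear and nonlinear mixed-effects models: theory and applications. {\it J. Statist. Plann. Inference} {\bf 137}, 1787--1804.
\item Ning, X., Hui, F. K. C. and Welsh, A. H. (2024). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. Preprint.
\item Nourdin, I. and Nualart, D. (2010). Central limit theorems for multiple Skorokhod integrals. {\it J. Theoret. Probab.} {\bf 23}, 39--64.
\item Nourdin, I. and Peccati, G. (2012). {\it Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. {\it Biometrika} {\bf 104}, 153--164.
\item Ogden, H. (2021). On the error in Laplace approximations of high-dimensional integrals. {\it Stat} {\bf 10}, e380.
\item Portnoy, S. (1985). Asymptotic behavior of $M$ estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. {\it Ann. Statist.} {\bf 13}, 1403--1417.
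\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.
\item Ruppert, D., Wand, M. P. and Carroll, R. J. (2003). {\it Semiparametric Regression}. Cambridge University Press.
\item Schall, R. (1991). Estimation in generalized linear models with random effects. {\it Biometrika} {\bf 78}, 719--727.
\item Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. {\it J. R. Statist. Soc. B} {\bf 57}, 749--760.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\it Theory Probab. Appl.} {\bf 5}, 302--305.
\item Yoshida, T. and Naito, K. (2012). Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.
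\end{description}

\end{document}
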